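\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{\Large Why does averaged SGD track the smoothed objective?\\ A short proof through one covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a constant step size $\eta$ behaves like a biased gradient method for an objective smoothed by its own noise. \citet{nitanda2024} used this fact to bound the distance from the averaged iterate to the minimizer of the smoothed objective. We give a short, self-contained proof of their theorem. The bias turns out to be a covariance, so one application of the Cauchy--Schwarz inequality bounds it uniformly in space, and no convergence analysis of SGD is needed. The proof also lowers the bias term from order $\eta^{3/2}$ to order $\eta^2$, with the best possible constant. We bound the Jacobian of the noise in mean square, which is weaker than the almost sure bound used in the original proof. The original statement lists only a first moment, and we show by an example that it is false if read literally.
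\end{abstract}

\section{INTRODUCTION}
Averaging the iterates of stochastic gradient descent (SGD) is a classical way to reduce their variance \citep{ruppert1988,polyak1992}. In deep learning it also affects which solution is found: \citet{izmailov2018} reported that averaging with a fairly large step size leads to flatter regions and better generalization.

One explanation goes through smoothing. \citet{kleinberg2018} observed that, after a change of variables, SGD on $f$ follows the gradient of $f$ averaged over the noise. \citet{nitanda2024} then showed that the averaged iterate can be much closer than the individual iterates to the minimizer of the corresponding smoothed objective $F$.

The difficulty in their theorem is that the noise depends on the parameter, so the mean drift of the iteration differs from $\nabla F$. Their proof, the only one we know, bounds this bias by the size of $\nabla f$. Since $\nabla f$ may be unbounded, it must then be controlled along the trajectory by a separate descent analysis of SGD. Altogether the argument takes four lemmas and a proposition. This leads us to ask:

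\begin{center}
{\it Can the bias be bounded without knowing anything about the trajectory?}
\end{center}

We show that it can, and that the theorem then follows from a single telescoping sum.

\subsection{Contributions}
The noise has mean zero at every parameter, and hence so does its increment between two parameters. This increment is therefore correlated only with the {\it fluctuation} of $\nabla f$ under the noise. The fluctuation is $O(\eta)$ however large $\nabla f$ may be. Our results all come from this observation.
\begin{itemize}
\item We prove Theorem 1 of \citet{nitanda2024} from one lemma and one identity, using none of their auxiliary results. The whole proof is Appendix \ref{sec:proofs}.
\item The resulting bound (Theorem \ref{thm:main}) is stronger. Its constants are explicit, its bias term is $O(\eta^2)$, it allows a larger range of step sizes, and $f$ need not be nonnegative or twice differentiable.
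\item We show that the bias term is optimal, and that no moment of the noise Jacobian below the second is sufficient (Proposition \ref{prop:sharp}).
\end{itemize}

\section{PRELIMINARY}
This section fixes the notation, which follows \citet{nitanda2024}. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\rms{X}=(\bE\|X\|^2)^{1/2}$ for a random vector $X$.

\subsection{Stochastic gradient descent}
Let $f:\bR^d\to\bR$ have an $L$-Lipschitz gradient, and let $0<\eta<1/L$. We study the iteration
\[
w_{t+1}=w_t-\eta\bigl(\nabla f(w_t)+\epsilon_{t+1}(w_t)\bigr).
\]
Here $\epsilon_1,\epsilon_2,\ldots$ are independent copies of a jointly measurable random field $\epsilon:\bR^d\to\bR^d$, and they are independent of $w_0$. The history generated by $w_0,\epsilon_1,\ldots,\epsilon_t$ is denoted by $\cF_t$.

\subsection{Alternative view of SGD}
As in \citet{kleinberg2018}, put $v_t=\varphi(w_t)$, where $\varphi(w)=w-\eta\nabla f(w)$. The map $\varphi$ is a bijection of $\bR^d$, because $w\mapsto v+\eta\nabla f(w)$ is a contraction for every $v$. The triangle inequality gives
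\begin{equation}\label{eq:phi}
\|\varphi(w)-\varphi(\tilde w)\|\ge(1-\eta L)\|w-\tilde w\|.
\end{equation}
Write $\epsilon'=\epsilon\circ\varphi^{-1}$ and $\epsilon'_t=\epsilon_t\circ\varphi^{-1}$ for the noise in the new variable. Then $w_{t+1}=v_t-\eta\epsilon'_{t+1}(v_t)$, and applying $\varphi$ yields
\begin{equation}\label{eq:update}
v_{t+1}=v_t-\eta\epsilon'_{t+1}(v_t)-\eta\nabla f\bigl(v_t-\eta\epsilon'_{t+1}(v_t)\bigr).
\end{equation}
The {\it smoothed objective} and the {\it mean drift} are
\[
F(v)=\bE\bigl[f(v-\eta\epsilon'(v))\bigr],\qquad g(v)=\bE\bigl[\nabla f(v-\eta\epsilon'(v))\bigr].
\]
Both are finite when the noise has finite variance, since $f$ grows at most quadratically and $\nabla f$ at most linearly. We call $\nabla F-g$ the {\it bias}.

\section{CONVERGENCE ANALYSIS}
Let $v_*$ be a minimizer of $F$. The averaged iterate and the root mean square error of SGD are
\[
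\overline v_T=\frac1{T+1}\sum_{t=0}^Tv_t,\qquad D_T=\sqrt{\frac1{T+1}\sum_{t=0}^T\bE\|v_t-v_*\|^2}.
\]
The goal is to bound $\bE\|\overline v_T-v_*\|$ by a quantity that can be much smaller than $D_T$.

\subsection{Analysis of averaged SGD}
\begin{assumption}\
\begin{itemize}[topsep=0mm,itemsep=0mm,leftmargin=12mm]
\item[{\bf(A1)}] $f$ is differentiable and $\nabla f$ is $L$-Lipschitz.
\item[{\bf(A2)}] $\epsilon(w)$ is differentiable in $w$, with Jacobian $J_\epsilon(w)$, and for every $w\in\bR^d$,
\[
\bE[\epsilon(w)]=0,\qquad\bE\|\epsilon(w)\|^2\le\sigma_1^2,\qquad\bE\|J_\epsilon(w)\|^2\le\sigma_2^2.
\]
\item[{\bf(A3)}] $F$ is differentiable and has a Hessian $H=\nabla^2F(v_*)\succeq\mu I$ at $v_*$, where $\mu>0$.
\item[{\bf(A4)}] For some $\gamma,M\ge0$ and every $v\in\bR^d$, $\|\nabla F(v)-H(v-v_*)\|\le\gamma+M\|v-v_*\|^2$.
\end{itemize}
\end{assumption}

Conditions {\bf(A1)}, {\bf(A3)} and {\bf(A4)} follow from their namesakes in \citet{nitanda2024}. The Jacobian bound in {\bf(A2)} needs a comment. That paper prints it as $\bE\|J_\epsilon(w)\|\le\sigma_2$, but the proof of its Lemma 2 uses $\|J_\epsilon(w)\|\le\sigma_2$ for each realization of the noise. Our condition is weaker than the one used there and stronger than the one printed. Under the printed condition the theorem is false (Proposition \ref{prop:sharp}), so some correction is unavoidable.

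\begin{theorem}\label{thm:main}
Suppose that {\bf(A1)}--{\bf(A4)} hold and $0<\eta<1/L$. Set
\[
\beta=\frac{\eta^2L\sigma_1\sigma_2}{1-\eta L}.
\]
Then, for every $T\ge0$,
\begin{equation}\label{eq:main}
\bE\|\overline v_T-v_*\|\le\min\left\{D_T,\ \frac{(1+\eta L)\sigma_1}{\mu\sqrt{T+1}}+\frac\beta\mu+\frac{2D_{T+1}}{\eta\mu\sqrt{T+1}}+\frac{\gamma+MD_T^2}{\mu}\right\}.
\end{equation}
In particular, for $\eta\le\frac1{2L}$ we obtain the bound of \citet[Theorem 1]{nitanda2024}:
\begin{equation}\label{eq:original}
\bE\|\overline v_T-v_*\|\le\min\left\{D_T,\ O(T^{-\frac12})+\frac{4\sigma_1\sigma_2\eta^{\frac32}L^{\frac12}}{\sqrt3\,\mu}+\frac{2D_{T+1}}{\eta\mu\sqrt{T+1}}+\frac{\gamma+MD_T^2}{\mu}\right\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
To first order, $F(v+h)-F(v)$ differs from $\langle g(v),h\rangle$ by $\eta$ times a covariance. Cauchy--Schwarz then gives $\|\nabla F-g\|\le\beta$ everywhere. So (\ref{eq:update}) expresses $H(v_t-v_*)$ as a telescoping term, a martingale difference, and a remainder of norm at most $\beta+\gamma+M\|v_t-v_*\|^2$. Averaging over $t$ gives the result. The details are in Appendix \ref{sec:proofs}.
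\end{proof}

The bound transfers to the output $\overline w_{T+1}=\frac1{T+1}\sum_{t=1}^{T+1}w_t$ of the algorithm. Indeed, the differences $w_{t+1}-v_t=-\eta\epsilon_{t+1}(w_t)$ are orthogonal, so $\bE\|\overline w_{T+1}-\overline v_T\|\le\eta\sigma_1/\sqrt{T+1}$.

If $D_T$ has a finite limit $D_\infty$, then (\ref{eq:main}) gives $\limsup_T\bE\|\overline v_T-v_*\|\le(\beta+\gamma+MD_\infty^2)/\mu$. Averaging therefore improves substantially on SGD whenever
\[
\frac{\beta+\gamma}{\mu}\ll D_\infty\ll\frac\mu M.
\]
This is the improvement condition of \citet{nitanda2024}, with a term of order $\eta^2$ in place of their term of order $\eta^{3/2}$.

\subsection{Evaluation of the bias term $\beta$}
The next result shows that the short argument loses nothing in the bias term, and it justifies our form of {\bf(A2)}. It plays no part in the proof of Theorem \ref{thm:main}.

\begin{proposition}\label{prop:sharp}
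Let $d=1$, $f(w)=w^2/2$, $L=1$ and $w_0=0$.
\begin{enumerate}[label=(\roman*),topsep=1mm,itemsep=0mm]
\item For every $\eta\in(0,1)$ and $\theta<1$, there is a noise field satisfying {\bf(A2)}--{\bf(A4)} for which (\ref{eq:main}), with $\theta\beta$ in place of $\beta$, fails for all large $T$.
\item Let $1\le p<2$, and weaken the last condition of {\bf(A2)} to $\bE\|J_\epsilon(w)\|^p\le\sigma_2^p$. For every $\eta\in(0,\frac12]$, there is a noise field satisfying the resulting assumptions, with all constants positive, for which (\ref{eq:original}) fails for all large $T$.
\end{enumerate}
\end{proposition}

For $p=1$, part (ii) meets all the hypotheses printed in \citet{nitanda2024}. The examples treated in that paper are unaffected, because their noise Jacobians are bounded for every realization.

\subsection{Example}
Both parts of Proposition \ref{prop:sharp} come from one family of noise fields, which is analyzed in Appendix \ref{sec:example}.

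\begin{example}\label{ex:main}
For $\eta,\delta\in(0,1)$ and $\rho\in(0,1]$, let $Z$ take each of the values $\pm\rho^{-1/2}$ with probability $\rho/2$, and the value $0$ otherwise. Take $f(w)=w^2/2$, $w_0=0$, and
\[
\epsilon(w)=Z\,a\bigl((1-\eta)w\bigr),\qquad a(v)=\delta\sqrt{1+\delta\sin(v+b)},\qquad b=\frac{\eta^2\delta^3}2.
\]
The iterates have mean zero, but the varying noise level moves the minimizer of $F$ to $-b$. This displacement depends on $Z$ only through $\bE Z^2=1$, whereas $\bE|Z|=\sqrt\rho$ can be arbitrarily small.
\end{example}

\section*{CONCLUSION}
The bias of SGD relative to the smoothed objective is a covariance, and it is at most $\eta^2L\sigma_1\sigma_2/(1-\eta L)$ at every point. With this estimate, the theorem of \citet{nitanda2024} follows from the classical averaging identity, and its bias term takes the optimal form. Like the original, our result compares averaged SGD with the error $D_T$ of SGD. Showing that $D_T$ itself is small requires further assumptions, such as the one-point convexity considered by \citet{kleinberg2018} and \citet{nitanda2024}.

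\clearpage
\appendix
\begin{center}{\Large\bfseries Appendix}\end{center}

\section{Proofs}\label{sec:proofs}
\subsection{The Bias as a Covariance}
Let $\zeta(v)=\nabla f(v-\eta\epsilon'(v))-g(v)$ be the fluctuation of the gradient, and define $\zeta_t$ in the same way from $\epsilon'_t$.

\begin{lemma}\label{lem:cov}
Suppose that {\bf(A1)} and {\bf(A2)} hold, $\eta<1/L$, and $F$ is differentiable at $v$. Then
\[
\rms{\zeta(v)}\le\eta L\sigma_1\qquad\text{and}\qquad\|\nabla F(v)-g(v)\|\le\beta.
\]
\end{lemma}

\begin{proof}
The mean of a random vector is its best constant approximation in mean square, so
\[
\rms{\zeta(v)}\le\rms{\nabla f(v-\eta\epsilon'(v))-\nabla f(v)}\le\eta L\sigma_1.
\]
For $h\in\bR^d$, let $\Delta=\epsilon'(v+h)-\epsilon'(v)$. Write $w=\varphi^{-1}(v)$ and $w+k=\varphi^{-1}(v+h)$. Integrating $J_\epsilon$ along the segment between these points\footnote{If a function on $[0,1]$ is differentiable everywhere and its derivative is integrable, then its increment is the integral of its derivative \citep[Theorem 7.21]{rudin1987}. Here integrability holds almost surely, by {\bf(A2)} and Tonelli's theorem.} and using (\ref{eq:phi}), we get
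\[
\bE\|\Delta\|^2\le\|k\|^2\int_0^1\bE\|J_\epsilon(w+sk)\|^2\,\mathrm ds\le\left(\frac{\sigma_2\|h\|}{1-\eta L}\right)^2.
\]
Now expand $f$ to first order at $v-\eta\epsilon'(v)$, with increment $h-\eta\Delta$. By {\bf(A1)}, the remainder is at most $\frac L2\|h-\eta\Delta\|^2$ in absolute value, so its expectation is $O(\|h\|^2)$. Since $\zeta(v)$ and $\Delta$ both have mean zero,
\begin{align*}
F(v+h)-F(v)&=\bE\langle g(v)+\zeta(v),\,h-\eta\Delta\rangle+O(\|h\|^2)\\
&=\langle g(v),h\rangle-\eta\,\bE\langle\zeta(v),\Delta\rangle+O(\|h\|^2).
\end{align*}
By Cauchy--Schwarz, $\eta\,|\bE\langle\zeta(v),\Delta\rangle|\le\beta\|h\|$. Take $h=su$ for a unit vector $u$, divide by $s$, and let $s\downarrow0$. This gives $|\langle\nabla F(v)-g(v),u\rangle|\le\beta$ for every such $u$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
The bound $D_T$ is Jensen's inequality. For the other bound we may assume $D_{T+1}<\infty$. Put $\xi_{t+1}=\epsilon'_{t+1}(v_t)+\zeta_{t+1}(v_t)$ and $r_t=g(v_t)-H(v_t-v_*)$. The update (\ref{eq:update}) then reads
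\begin{equation}\label{eq:identity}
H(v_t-v_*)=\frac{v_t-v_{t+1}}\eta-\xi_{t+1}-r_t.
\end{equation}
By Lemma \ref{lem:cov}, {\bf(A2)} and {\bf(A4)},
\[
\bE[\xi_{t+1}\mid\cF_t]=0,\qquad\rms{\xi_{t+1}}\le(1+\eta L)\sigma_1,\qquad\|r_t\|\le\beta+\gamma+M\|v_t-v_*\|^2.
\]
Average (\ref{eq:identity}) over $t=0,\ldots,T$ and take expected norms. The first term on the right telescopes, the martingale differences $\xi_{t+1}$ are orthogonal, and $H\succeq\mu I$. Hence
\begin{equation}\label{eq:averaged}
\mu\,\bE\|\overline v_T-v_*\|\le\frac{\bE\|v_0-v_{T+1}\|}{\eta(T+1)}+\frac{(1+\eta L)\sigma_1}{\sqrt{T+1}}+\beta+\gamma+MD_T^2.
\end{equation}
This proves (\ref{eq:main}), because $\bE\|v_0-v_{T+1}\|^2\le2(T+2)D_{T+1}^2\le4(T+1)D_{T+1}^2$. Finally, (\ref{eq:original}) follows from $\sqrt{\eta L}/(1-\eta L)\le\sqrt2<4/\sqrt3$, which holds for $\eta L\le\frac12$.
\end{proof}

\section{Sharpness Example}\label{sec:example}
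We prove Proposition \ref{prop:sharp} using Example \ref{ex:main}.

\subsection{Estimation of Constants}
Here $\varphi(w)=(1-\eta)w$ and $\epsilon'(v)=Za(v)$. Since $\bE Z=0$ and $\bE Z^2=1$,
\[
F(v)=\frac{v^2+\eta^2a(v)^2}2=\frac{v^2}2+b\sin(v+b)+\frac{\eta^2\delta^2}2.
\]
Thus $F'(v)=v+b\cos(v+b)$ and $F''(v)=1-b\sin(v+b)>0$. The unique minimizer is $v_*=-b$, and $H=\mu=1$. Moreover,
\[
|F'(v)-(v-v_*)|=b\bigl(1-\cos(v-v_*)\bigr)\le\frac b2(v-v_*)^2,
\]
so {\bf(A4)} holds with $M=b/2$ and any $\gamma\ge0$. For the noise we may take $\sigma_1=\delta\sqrt{1+\delta}$, and differentiation gives
\begin{equation}\label{eq:jacobian}
|J_\epsilon(w)|\le\kappa|Z|,\qquad\kappa=\frac{(1-\eta)\delta^2}{2\sqrt{1-\delta}}.
\end{equation}
None of these constants depends on $\rho$.

\subsection{Evaluation of SGD and Averaged SGD}
The update is $v_{t+1}=(1-\eta)(v_t-\eta Z_{t+1}a(v_t))$ with $v_0=0$, where the $Z_t$ are independent copies of $Z$. Therefore $\bE v_t=0$ and $\bE v_{t+1}^2\le(1-\eta)^2(\bE v_t^2+\eta^2\sigma_1^2)$. Summing the geometric series,
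\[
\bE v_t^2\le\frac{\eta(1-\eta)^2}{2-\eta}\,\sigma_1^2\le\frac{\sigma_1^2}4\le\frac{\delta^2}2.
\]
For every $T$ and $\rho$, it follows that
\begin{equation}\label{eq:lower}
D_T^2\le\frac{\delta^2}2+b^2\le\delta^2,\qquad\bE|\overline v_T-v_*|\ge|\bE\overline v_T-v_*|=b.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(i) Take $\rho=1$, $\gamma=0$ and $\sigma_2=\kappa$. Then $\beta=b\sqrt{(1+\delta)/(1-\delta)}$. With $\theta\beta$ in place of $\beta$, the upper limit of the right-hand side of (\ref{eq:main}) as $T\to\infty$ is at most
\[
b\left(\theta\sqrt{\frac{1+\delta}{1-\delta}}+\frac{\delta^2}2\right).
\]
For small $\delta$ this is less than $b$, while the left-hand side is at least $b$ by (\ref{eq:lower}).

(ii) Fix $\delta\in(0,1)$ and take $\gamma=b/8$. By (\ref{eq:jacobian}), the weakened condition holds with $\sigma_2=\kappa\rho^{1/p-1/2}$, which tends to $0$ with $\rho$. Choose $\rho$ so that $4\sigma_1\sigma_2\eta^{3/2}/\sqrt3\le b/8$. Whatever the constant in $O(T^{-1/2})$, the upper limit of the right-hand side of (\ref{eq:original}) is then at most $b/8+b/8+b/2<b$. The left-hand side is again at least $b$.
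\end{proof}

For $p=1$, one explicit choice is $\eta=\delta=1/2$ and $\rho=\gamma=1/512$.

\section{Related Literature and Discussion}
\paragraph{Smoothing by Gradient Noise.}
The variable $v_t$ and the recursion (\ref{eq:update}) are due to \citet{kleinberg2018}, who place their convexity assumption directly on the drift $g$. In Step 1 of their proof they subtract $\nabla f(v_t)$ inside an inner product with the centered noise. Lemma \ref{lem:cov} applies the same centering device to an increment of the noise. \citet{vardhan2022} and \citet{sato2023} develop the smoothing view for structured nonconvex functions and for graduated optimization, respectively. The comparison with the minimizer of $F$, the conditions {\bf(A3)} and {\bf(A4)}, and the form of Theorem \ref{thm:main} are from \citet{nitanda2024}.

\paragraph{Averaged SGD.}
Splitting the linearized error into a telescoping term, a martingale difference and a remainder, as in (\ref{eq:identity}), is the standard method for averaged stochastic approximation \citep{polyak1992,bach2011}. It also underlies the proof of \citet{nitanda2024}. \citet{dieuleveut2020} and \citet{yu2020} study constant step sizes through the stationary distribution, and measure the error relative to the original objective. See \citet{lakshmanan2026} for a recent survey of averaging.

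\subsection{Technical difference}
The new step is the second inequality of Lemma \ref{lem:cov}. Its counterpart in \citet[Lemma 2]{nitanda2024} is
\[
\|\nabla F(v)-g(v)\|\le2\eta\sigma_2\,\rms{\nabla f(v-\eta\epsilon'(v))},
\]
which involves the uncentered gradient. Their Proposition 3 bounds the time average of its square by $O(\eta)$, up to a transient, using a descent argument and $f\ge0$. Their Lemma 3 then combines the two estimates along the trajectory. This is the origin of the exponent $3/2$.

Centering makes the descent argument and the combination step unnecessary. The only estimate it needs is the variance bound on $\zeta$, a version of which the original proof already uses for a martingale term in its Lemma 4. Two smaller savings come with it. Working with increments of $F$ avoids the inverse function theorem and differentiation under the expectation, and the two martingales of the original proof merge into one.

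\subsection{The boundary term}
The appendix of \citet{nitanda2024} restates (\ref{eq:original}) with $\sqrt2D_T$ in place of $2D_{T+1}$. That version also follows from our proof. In fact, when $M>0$, as assumed there, the term can be absorbed into $O(T^{-1/2})$.

If $D_T\ge\mu/M$, Jensen's inequality already gives $\bE\|\overline v_T-v_*\|\le D_T\le MD_T^2/\mu$. Otherwise $\bE\|v_t-v_*\|\le\sqrt{T+1}\,\mu/M$ for all $t\le T$, and (\ref{eq:update}) gives
\[
\bE\|v_{T+1}-v_T\|\le\eta\bigl(\|\nabla f(v_*)\|+L\,\bE\|v_T-v_*\|+(1+\eta L)\sigma_1\bigr).
\]
Thus $\bE\|v_0-v_{T+1}\|=O(\sqrt T)$, and the first term on the right of (\ref{eq:averaged}) is $O(T^{-1/2})$.

\end{document}
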